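\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathcal{S}_{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title{Single-Index Models with Independent Inputs at Every Information Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a hidden direction $\theta^*\in\R^d$ from labels $y=\phi(x\cdot\theta^*)$, where the link $\phi$ is known and the coordinates of $x$ are independent but not Gaussian. For such data, the Gaussian theory of online stochastic gradient descent (SGD) had been extended only to information exponent $s=1$. We treat every $s\ge2$. For delocalized $\theta^*$, SGD on the square loss attains the Gaussian sample complexity, $d\log^2d$ for $s=2$ and $d^{s-1}$ for $s\ge3$, as soon as the first $s$ moments of the inputs are Gaussian. For $s=2$ this is no restriction, and it proves the recovery guarantee predicted by Bruna, Pillaud-Vivien and Zweig. The moment condition is sharp for every $s\geq 3$: with $s-1$ matching moments, SGD can fail for longer than any polynomial time. SGD on the correlation loss needs no moment matching for a generic $\theta^*$. Finally, after a spectral initialization, $\widetilde O(d^{\max(k^\star/2,1)})$ samples suffice, where $k^\star\le s$ is the generative exponent. This holds for every subgaussian product measure and every $\theta^*$ whose entries are below a small constant.
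\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Single-index models $y=\phi(x\cdot\theta^*)$ are a basic test of whether a gradient method can find a low-dimensional feature in high-dimensional data. For Gaussian inputs the answer is precise. The sample complexity of online SGD is $d^{\max(s-1,1)}$ up to logarithms, where the \emph{information exponent} $s$ is the degree of the first non-constant Hermite component of $\phi$ \cite{BGJ,DH}. Smoothing the loss lowers this to $d^{\max(s/2,1)}$ \cite{DNGL}. Transforming the labels replaces $s$ by the \emph{generative exponent} $k^\star\le s$, which is optimal for statistical-query and low-degree algorithms \cite{DPLB}.

Bruna, Pillaud-Vivien and Zweig \cite{BPZ} asked how much of this survives for other inputs. Their main theorem gives the Gaussian rates under a polynomial growth condition on the population gradient. They verify it for spherically symmetric data, a class whose complexity was later characterized in \cite{JKMS}. Without symmetry they need $s\le2$, and every two-dimensional marginal must be within Wasserstein distance $O(d^{-1/2})$ of a Gaussian. This excludes the product of any fixed non-Gaussian law. For products and $s=2$ they give a heuristic argument, based on the conjecture that SGD avoids sparse points \cite[Conjecture 4.18]{BPZ}.

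Two recent papers address product measures. Gheissari and Jagannath \cite{GJ} show that the ODE limits of SGD on linear time scales are universal, and that the diffusive limits are not. Young \cite{You} proves recovery at the Gaussian rate for $s=1$, together with delocalization of the iterates for $O(d)$ steps, and leaves higher exponents open. Both control the iterates with Gr\"onwall's lemma. The resulting loss is exponential in the elapsed gradient-flow time, while escaping the equator takes a time of order $\log d$ for $s=2$ and $d^{s/2-1}$ for $s\ge3$. Closest to us in method is Bruna's analysis \cite{Bru} of a different, multilayer model, with Gaussian inputs and a link of exponent one. It combines Edgeworth expansions with propagation of incoherence, and observes that the norm of the student can dominate the signal under the square loss.

We prove that the rates of \cite{BPZ} hold for product measures at every information exponent. With the square loss, which is the algorithm of \cite{BPZ}, it suffices that the inputs match the first $s$ Gaussian moments (Theorem~\ref{thm:sq}), and $s-1$ moments do not suffice (Theorem~\ref{thm:fail}). With the correlation loss, no moment beyond the second has to match (Theorem~\ref{thm:cor}). We then go below these rates: a spectral initialization followed by SGD attains the exponent $\max(k^\star/2,1)$ for all subgaussian product measures, under a dimension-free condition on $\theta^*$ (Theorem~\ref{thm:opt}).

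\section{Preliminaries and Problem Setup}\label{sec:prelim}

We observe independent pairs $(x,y)$ with $y=\phi(x\cdot\theta^*)$, where $\theta^*$ lies on the unit sphere $\Sph$ and $\phi$ is known. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $Z\sim\gamma$ for a standard Gaussian variable. Let $\phi=\sum_j\alpha_jh_j$ be the expansion in orthonormal Hermite polynomials, and let $s=\min\{j\ge1:\alpha_j\ne0\}$. We subtract $\alpha_0$ from the link and the labels, so that $\alpha_0=0$. The next two assumptions hold throughout.

\begin{assumption}[Data]\label{ass:data}
The coordinates of $x$ are independent, with $\E x_i=0$, $\E x_i^2=1$ and $\|x_i\|_{L^q}\le M\sqrt q$ for all $q\ge1$. They need not have the same law. We denote by $\kappa_{j,i}$ the $j$-th cumulant of $x_i$.
\end{assumption}

Let $C^n_{\rm pol}$ be the class of $C^n$ functions whose derivatives of order $0,\dots,n$ grow at most polynomially.

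\begin{assumption}[Link]\label{ass:link}
We have $2\le s<\infty$ and $\phi\in C^{s+2}_{\rm pol}$.
\end{assumption}

\para{Loss functions.} For $\theta\in\Sph$ put $u=x\cdot\theta$, $v=x\cdot\theta^*$ and $m=\theta\cdot\theta^*$. We consider two losses $l$, and write $G=-\partial_ul$:
\begin{align*}
&\text{square loss:} && l=(\phi(u)-\phi(v))^2, && G=2\phi'(u)(\phi(v)-\phi(u));\\
&\text{correlation loss:} && l=-2\phi(u)\phi(v), && G=2\phi'(u)\phi(v).
\end{align*}
For Gaussian inputs the two population losses $L=\E l$ differ by a constant. In general they also differ by $\E\phi(u)^2$, which depends on $\theta$.

\para{Stochastic gradient descent.} The negative spherical gradient of $l$ and its mean are
\[
g(\theta,x)=G(u,v)(x-u\theta),\qquad V(\theta)=\E g(\theta,x)=-\nabla^{\mathcal S}L(\theta).
\]
Online SGD with step size $\delta$ draws a fresh sample at each step, evaluates $g_t=g(\theta_t,\cdot)$ on it, and sets
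\begin{equation}\label{eq:sgd}
\theta_{t+1}=\frac{\theta_t+\delta g_t}{|\theta_t+\delta g_t|},\qquad m_t=\theta_t\cdot\theta^*.
\end{equation}
Since $\|x\cdot w\|_{L^q}\le C_q|w|$ and $G$ has polynomial growth, we have, uniformly in $\theta$,
\begin{equation}\label{eq:mom}
\|g\cdot w\|_{L^q}\le C_q|w|\quad(w\in\R^d),\qquad \E|g|^q\le C_qd^{q/2},\qquad |V|\le C.
\end{equation}

\para{The Gaussian drift.} For Gaussian inputs, both losses give $V(\theta)=f(m)(\theta^*-m\theta)$, where
\begin{equation}\label{eq:f}
f(m)=2\sum_{j\ge s}j\alpha_j^2m^{j-1},\qquad c\,m^{s-1}\le f(m)\le C\,m^{s-1}\quad\text{on }[0,1].
\end{equation}

\para{Generic directions.} Let $\kappa_3=(\kappa_{3,i})_{i\le d}$ and $\langle w,w',w''\rangle=\sum_i\kappa_{3,i}w_iw_i'w_i''$.

\begin{definition}
Let $A\ge1$. A unit vector $w$ is \emph{$(p,A)$-flat} if $\|w\|_p\le Ad^{1/p-1/2}$. The pair $(\theta_0,\theta^*)$ is \emph{$A$-balanced} if
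\[
|\kappa_3\cdot w|\le Ad^{1/4}\quad\text{and}\quad|\langle w,w',w''\rangle|\le Ad^{-3/4}\qquad\text{for all }w,w',w''\in\{\theta_0,\theta^*\}.
\]
\end{definition}

Every pair is balanced when the third moments vanish. Both properties are also typical for random directions.

\begin{lemma}\label{lem:init}
Let $\theta_0\sim\mathrm{Unif}(\Sph)$ and fix $p\ge4$. With probability $1-o(1)$, $\theta_0$ is $(p,A_p)$-flat for a constant $A_p$. If $\theta^*$ is an independent uniform vector, the pair is $1$-balanced with probability $1-o(1)$. For any $\theta^*$ and fixed $b$, we have $\P(m_0\ge b/\sqrt d)\to\P(Z\ge b)>0$.
\end{lemma}

In particular, the first two conclusions still hold conditionally on $m_0\ge b/\sqrt d$. Constants $c,C$ depend only on $\phi$, $M$ and $A$, and may change from line to line.

\section{Stochastic Gradient Descent under Product Measures}\label{sec:sgd}

Let $\Lambda=\log d$ if $s=2$, and $\Lambda=d^{s/2-1}$ if $s\ge3$. We use the step sizes and horizons of \cite{BPZ}:
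\begin{equation}\label{eq:param}
\delta=\frac{\varepsilon}{d\Lambda},\qquad T=\Big\lceil\frac{K\Lambda}{\delta}\Big\rceil=
\begin{cases}\lceil K\varepsilon^{-1}d\log^2d\,\rceil&\text{if }s=2,\\ \lceil K\varepsilon^{-1}d^{s-1}\rceil&\text{if }s\ge3.\end{cases}
\end{equation}

\para{Recovery from the equator.} Our first result concerns the square loss.

\begin{theorem}[Square loss]\label{thm:sq}
Assume that $\E x_i^j=\E Z^j$ for all $i\le d$ and $j\le s$. For each $A\ge1$ there are constants $b,K,C$, depending only on $\phi,M,A$, such that the following holds for every $\varepsilon\in(0,1)$ and $d\ge d_0(\varepsilon,\phi,M,A)$. Suppose that $\theta^*$ and $\theta_0$ are $(2s,A)$-flat and that $m_0\ge b/\sqrt d$. Then SGD on the square loss with parameters \eqref{eq:param} satisfies, with probability at least $1-C\varepsilon$,
\begin{equation}\label{eq:concl}
m_T\ge1-(\log d)^{-1/2}\qquad\text{and}\qquad\max_{t\le T}\|\theta_t\|_4^2\le \frac{C}{\sqrt d}.
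\end{equation}
\end{theorem}

The moment condition is empty for $s=2$. For $s=3$ it holds for all symmetric marginals, including the hypercube. As in the main theorem of \cite{BPZ}, the statement is conditional on an initialization event of constant probability. The Gaussian case shows that the number of samples cannot be improved for this algorithm beyond logarithmic factors \cite{BGJ}.

\begin{remark}[Sparse points]
For $s=2$, Conjecture 4.18 of \cite{BPZ} asks that $\|\theta_t\|_4^2$ stay of order $\sqrt{\log T/d}$ for $T\simeq d\log^2d$ steps. Theorem~\ref{thm:sq} gives this without the logarithm, with probability $1-C\varepsilon$ given $m_0\ge b/\sqrt d$. This is the form needed for recovery. We make no claim for other initializations. The failure probability $Ce^{-d}$ that the conjecture assigns to the level $\sqrt{\log T/d}$ cannot hold, because a single coordinate of $\theta_0$ exceeds $(\log T/d)^{1/4}$ with probability $e^{-O(\sqrt{d\log d})}$.
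\end{remark}

Dropping the term $\phi(u)^2$ from the loss removes the moment condition.

\begin{theorem}[Correlation loss]\label{thm:cor}
Assume that $\phi\in C^{2s+2}_{\rm pol}$. For each $A\ge1$ there are constants $b,K,C$, depending only on $\phi,M,A$, such that the following holds for every $\varepsilon\in(0,1)$ and $d\ge d_0(\varepsilon,\phi,M,A)$. Suppose that $\theta^*$ and $\theta_0$ are $(4,A)$-flat and $A$-balanced, and that $m_0\ge b/\sqrt d$. Then SGD on the correlation loss with parameters \eqref{eq:param} satisfies \eqref{eq:concl} with probability at least $1-C\varepsilon$.
\end{theorem}

By Lemma~\ref{lem:init}, this covers every $s\ge2$ and every law satisfying Assumption~\ref{ass:data} when $\theta^*$ is uniform. SGD commutes with rotations, so both theorems also apply when the coordinates are independent in an unknown orthonormal basis, with flatness and balance read in that basis.

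The two theorems share one proof, given in Appendix~\ref{app:sgd}. It avoids Gr\"onwall's lemma by measuring errors against the signal instead of the elapsed time. At flat points, the non-Gaussian part of the drift is a small multiple of $f(m)$. The sum $\sum_t\delta f(m_t)$ is bounded during the search, however long this lasts, because it is comparable to the correlation gained. After the search, the Gaussian drift contracts the component orthogonal to $\theta^*$ in every $\ell_p$ norm.

\para{Strong recovery.} Near $\theta^*$, the square loss gives geometric convergence. This needs neither moment matching nor flat iterates.

\begin{theorem}[Strong recovery]\label{thm:local}
There are $c_0,\rho_0>0$, depending only on $\phi$ and $M$, with the following property. If $\|\theta^*\|_\infty\le c_0$ and $\delta\le c_0/d$, then SGD on the square loss from any $\theta_0$ satisfies
\[
\P\Big(|\theta_t-\theta^*|^2\le\rho_0^2(1-c_0\delta)^t\ \text{ for all }t\ge0\Big)\ge1-\frac{|\theta_0-\theta^*|^2}{\rho_0^2}.
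\]
\end{theorem}

Thus $O(d\log(1/\zeta))$ further samples bring the output of Theorem~\ref{thm:sq} or~\ref{thm:cor} within any distance $\zeta$ of $\theta^*$. The argument is the usual one for noiseless problems, and is also used in the last phase of \cite{You}.

\section{The Loss Landscape under Product Measures}\label{sec:land}

We first describe the drift at flat points, which is what the proofs above require. We then show that the square loss can fail when one moment is missing.

\subsection{The landscape at flat points}
We call (S) the setting of Theorem~\ref{thm:sq}: square loss, $s$ matching moments, and $p=2s$. We call (C) the setting of Theorem~\ref{thm:cor}: correlation loss, $\phi\in C^{2s+2}_{\rm pol}$, and $p=4$. Let $\omega_i=|\theta_i|+|\theta_i^*|$ and
\[
\chi(\theta)=\|\omega\|_p^{p/(p-2)}+\one_{\rm(C)}\max_{w,w',w''\in\{\theta,\theta^*\}}|\langle w,w',w''\rangle|^{2/3}.
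\]
For a flat and balanced pair, $\chi$ is of order $d^{-1/2}$.

\begin{proposition}[Relative gradient approximation]\label{prop:land}
In either setting, let $\cE(\theta)=V(\theta)-f(m)(\theta^*-m\theta)$. If $\chi=\chi(\theta)\le m$, then
\[
|\cE|\le C\chi\,m^{s-2},\qquad
\|\cE\|_p\le C\|\omega\|_p\Big(\chi^{1/2}m^{s-3/2}+\one_{\rm(S)}\|\omega\|_p^{s-1}\Big).
\]
\end{proposition}

For $s=2$, the first bound is a vector form of the Stein estimate in \cite[Proposition 4.16]{BPZ}. That estimate has size $d^{-1/2}$, whereas the signal at the equator has size $d^{-(s-1)/2}$. The factor $m^{s-2}$ closes this gap. The second bound is what keeps the iterates flat.

\subsection{Failure with one moment missing}

\begin{theorem}[Sharpness of the moment condition]\label{thm:fail}
Let $s\ge3$ and $\phi=h_s+h_{s+1}$. There is a subgaussian law $\eta$, whose first $s-1$ moments are Gaussian, with the following property. Let $r=r(d)\to\infty$ with $r\le\sqrt d$. Let $x_1,\dots,x_r$ have law $\eta$, let the other coordinates be standard Gaussian, and let $\theta^*$ be any unit vector vanishing on the first $r$ coordinates. Run SGD on the square loss from $\theta_0\sim\mathrm{Unif}(\Sph)$, with any step size $\delta\le d^{-s/2}$. Then for every fixed $D$,
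\[
\max_{t\le d^D}|m_t|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The conclusion persists conditionally on $m_0\ge b/\sqrt d$, for any fixed $b$. If $\theta^*$ is constant on its last $d-r$ coordinates, then every hypothesis of Theorem~\ref{thm:sq} holds with high probability, except the one on the $s$-th moment. Theorem~\ref{thm:cor} applies to the same example, so the correlation loss succeeds on it. Note that the label does not depend on the non-Gaussian coordinates, and that their number may grow arbitrarily slowly.

Here is an informal explanation of the threshold. If the first non-Gaussian cumulant has order $j$, then $\E\phi(u)^2$ contains a multiple of $\sum_i\kappa_{j,i}\theta_i^j$. This is a contrast function of independent component analysis; see \cite{RBG} for SGD on such objectives. It amplifies a coordinate in time $d^{j/2-1}$, while the signal needs time $d^{s/2-1}$. At $j=s$, the largest of many coordinates wins the race.

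\section{Reaching the Generative Exponent}\label{sec:opt}

The generative exponent $k^\star$ of \cite{DPLB} is the least $k\ge1$ such that $\E[\cT(\phi(Z))h_k(Z)]\ne0$ for some $\cT$ with $\cT\circ\phi\in L^2_\gamma$. Clearly $k^\star\le s$. Write $k=k^\star$ and fix such a $\cT$. By density we may take it smooth and compactly supported.

Let $X(x)$ be the $d\times d^{k-1}$ matrix whose entry in row $i_1$ and column $(i_2,\dots,i_k)$ is $x_{i_1}\cdots x_{i_k}$ if the indices are distinct, and $0$ otherwise. The algorithm has three steps.
\begin{enumerate}
\item Average $\cT(y)X(x)$ over two independent batches of size $n$ to obtain $\widehat Q_1$ and $\widehat Q_2$. Let $\widehat\theta$ be a top left singular vector of $\widehat Q_1\widehat Q_2^\top$.
\item Of $\pm\widehat\theta$, keep the one with the smaller square loss on $d$ fresh samples.
\item From this point, run SGD on the square loss with $\delta=c_0/d$.
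\end{enumerate}

\begin{theorem}[Recovery at the generative exponent]\label{thm:opt}
For every $\varepsilon\in(0,1)$ there are $c_1,C_1>0$, depending only on $\varepsilon,\phi,\cT,M$, such that the following holds whenever $\|\theta^*\|_\infty\le c_1$. For every $\zeta\in(0,1)$, the algorithm can be run with
\[
C_1\Big(d^{k^\star/2}\log d+d(\log d)^{2k^\star+1}+d\log(1/\zeta)\Big)
\]
samples so that, with probability at least $1-\varepsilon$, its output is within distance $\zeta$ of $\theta^*$ (of $\theta^*$ or $-\theta^*$ if $\phi$ is even).
\end{theorem}

The algorithm runs in polynomial time and uses no knowledge of the marginals beyond $M$. The exponent $k^\star/2$ matches the statistical-query and low-degree lower bounds of \cite{DPLB} for Gaussian inputs, which belong to our class. Some bound on $\|\theta^*\|_\infty$ is necessary: on the hypercube with an even link, all coordinate directions produce the same constant label.

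Conditions on $\|\theta^*\|_\infty$ are familiar from linear estimators with non-Gaussian designs \cite{ALPV,GW} and from phase retrieval \cite{KL}. The unbalanced unfolding comes from \cite{DLB,JKMS}, where it is applied to Hermite and harmonic tensors. Our contribution is to keep only the multilinear entries. For a product measure, the non-Gaussian error in each such entry is a small \emph{fraction} of that entry (Lemma~\ref{lem:multi}), so no factor of $d$ is lost.

\section{Conclusion and Perspectives}

For independent inputs and generic targets, both Gaussian exponents remain attainable: $s-1$ by online SGD, and $k^\star/2$ with a spectral start. The square loss is the fragile part of the Gaussian theory, and $s$ matching moments is the exact general requirement for it.

Several questions remain. The example in Theorem~\ref{thm:fail} uses two different marginals and step sizes up to $d^{-s/2}$. We have not treated identically distributed coordinates or larger steps there. We do not know whether the balance condition in Theorem~\ref{thm:cor} is necessary for skewed inputs. Our proofs also need smooth links and independent coordinates, and it would be interesting to relax either assumption.

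\appendix

\bigskip
\noindent{\Large\textsc{Appendix}}
\medskip

Appendix~\ref{app:init} proves Lemma~\ref{lem:init}. Appendix~\ref{app:sgd} proves the results of Section~\ref{sec:sgd}, using Proposition~\ref{prop:land}. That proposition and Theorem~\ref{thm:fail} are proved in Appendix~\ref{app:land}, which does not depend on Appendix~\ref{app:sgd}. Appendix~\ref{app:opt} proves Theorem~\ref{thm:opt}.

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

Write each uniform vector as a standard Gaussian vector divided by its norm, which is $(1+o(1))\sqrt d$ in probability. Flatness follows from the law of large numbers, and $\sqrt d\,m_0$ converges in law to $Z$. For a uniform $w$ we have $\E(\kappa_3\cdot w)^2=|\kappa_3|^2/d\le C$.

If $w,w',w''$ are chosen among two independent Gaussian vectors, the products $w_iw_i'w_i''$ are independent over $i$ and centered. So $\langle w,w',w''\rangle$ has second moment $O(d)$. After normalization it is $O(1/d)$ in probability, which is $o(d^{-3/4})$. \qed

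\section{Proofs on the SGD Dynamics: Section~\ref{sec:sgd}}\label{app:sgd}

We treat (S) and (C) together and put $\sigma=d^{1/p-1/2}$. The constants are chosen in this order: $K$, which depends only on $\phi$; then a small $\lambda\in(0,1)$; then a large $b\ge2$. Finally, $d$ is taken large. Note that $T\delta\le2K\Lambda$ and $T\delta^2d\le2K\varepsilon$.

\subsection{Removing the normalization}
As in \cite{You}, we multiply the iterates by the accumulated normalizations. Since $g_t\perp\theta_t$, the vectors
\[
z_t=\Pi_t\theta_t,\qquad\text{where }\Pi_t=\prod_{k<t}(1+\delta^2|g_k|^2)^{1/2}\ge1,
\]
satisfy $z_{t+1}=z_t+\delta\Pi_tg_t$. The factor $\Pi_t$ is determined by the samples used before step $t$. Hence, with $\xi_k=g_k-V(\theta_k)$,
\[
N_t=\sum_{k<t}\delta\min(\Pi_k,2)\,\xi_k
\]
is a martingale. Whenever $\Pi_t\le2$,
\begin{equation}\label{eq:rec}
z_{t+1}-N_{t+1}=z_t-N_t+\delta\Pi_tV(\theta_t).
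\end{equation}

\subsection{Controlling the noise}

\begin{lemma}\label{lem:noise}
With probability at least $1-C\varepsilon$, the following hold for all $t\le T$:
\[
\Pi_t\le2,\qquad|N_t\cdot\theta^*|\le d^{-1/2},\qquad\|N_t\|_p\le\sigma,
\]
and, in setting {\rm(C)}, $|\langle w,w',w''\rangle|\le(A+1)d^{-3/4}$ for all $w,w',w''\in\{\theta_0+N_t,\theta^*\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:mom}, $\E\log\Pi_T\le CT\delta^2d\le C\varepsilon$ and $\E(N_T\cdot\theta^*)^2\le C\varepsilon/d$. Markov's and Doob's inequalities give the first two bounds. The Burkholder--Davis--Gundy and Minkowski inequalities give $\E\max_{t\le T}|N_{t,i}|^p\le C(T\delta^2)^{p/2}$ for each coordinate $i$. Summing over $i$ yields $\E\max_{t\le T}\|N_t\|_p^p\le C\varepsilon^{p/2}\sigma^p$, and the third bound follows.

Now consider (C), and let $\Delta=N_{t+1}-N_t$. The increment at time $t$ of each cubic form is a sum of at most seven terms, of the types
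\[
\langle w,w',\Delta\rangle,\qquad\langle w,\Delta,\Delta\rangle,\qquad\langle\Delta,\Delta,\Delta\rangle,\qquad\text{with }w,w'\in\{\theta_0+N_t,\theta^*\}.
\]
Such $w$ satisfy $\E\|w\|_4^4\le C/d$ and $\E|w|\le C$. They also satisfy $\E|\kappa_3\cdot w|\le Cd^{1/4}$, by balance and because $\E(\kappa_3\cdot N_t)^2\le CT\delta^2d$.

Terms of the first type are martingale increments with second moment at most $C\delta^2/d$. By Doob's inequality, their partial sums exceed $d^{-3/4}/2$ in absolute value with probability at most $C\varepsilon d^{-1/2}$.

For the second type, write $\xi_t=Gx+\beta$ with $\beta=-Gu\theta_t-V(\theta_t)$. All conditional moments of $|\beta|$ are bounded, and
\[
\langle w,\xi_t,\xi_t\rangle=G^2\Big(\kappa_3\cdot w+\sum_i\kappa_{3,i}w_i(x_i^2-1)\Big)+2G\langle w,x,\beta\rangle+\langle w,\beta,\beta\rangle.
\]
Given the past, the sum over $i$ has $L^2$ norm at most $C|w|$. Moreover $|\langle w,x,\beta\rangle|\le C|\beta|(\sum_iw_i^2x_i^2)^{1/2}$ and $|\langle w,\beta,\beta\rangle|\le C|w||\beta|^2$. By Cauchy--Schwarz,
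\[
\E|\langle w,\Delta,\Delta\rangle|\le C\delta^2\,\E(|\kappa_3\cdot w|+|w|)\le C\delta^2d^{1/4}.
\]
For the third type, $\E|\langle\Delta,\Delta,\Delta\rangle|\le C\delta^3d\le C\delta^2$.

The absolute values of all terms of the last two types thus have total expectation at most $CT\delta^2d^{1/4}\le C\varepsilon d^{-3/4}$. Markov's inequality and the initial bound $Ad^{-3/4}$ finish the proof.
\end{proof}

\subsection{The iterates stay flat}
This subsection is deterministic. Let $\tau^+=\inf\{t:m_t>3/4\}$.

\begin{lemma}\label{lem:boot}
On the event of Lemma~\ref{lem:noise}, every $t\le T$ satisfies
\begin{equation}\label{eq:H}
m_t\ge\frac{b}{4\sqrt d},\qquad\|\theta_t\|_p\le8A\sigma,\qquad\chi(\theta_t)\le\lambda m_t.
\end{equation}
Moreover $\tau^+\le T/2$, and $m_t\ge1/6$ for $\tau^+\le t\le T$.
\end{lemma}

\begin{proof}
Fix $t\le T$ and assume \eqref{eq:H} at all times $k<t$; for $t=0$ nothing is assumed. Write $f_k=f(m_k)$ and $\cE_k=\cE(\theta_k)$, and let $P=I-\theta^*\theta^{*\top}$. Since $|w|\le\|w\|_p/\sigma$, we have $\|Pw\|_p\le2A\|w\|_p$ for all $w$. Proposition~\ref{prop:land} and \eqref{eq:f} give, for $k<t$,
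\[
|\cE_k|\le C\lambda f_k,\qquad\Pi_k\|P\cE_k\|_p\le C\sigma\big(\sqrt\lambda f_k+\one_{\rm(S)}\sigma^{s-1}\big).
\]
In (S), $\Lambda\sigma^{s-1}$ equals $d^{-1/4}\log d$ if $s=2$ and $d^{-1/(2s)}$ if $s\ge3$. So $\delta T\sigma^{s-1}\to0$. For $\lambda$ small and $d$ large we obtain
\begin{equation}\label{eq:err}
|\cE_k|\le\frac{f_k}{16},\qquad\Pi_k\|P\cE_k\|_p\le\sigma\Big(\frac{f_k}{16}+\frac1{\delta T}\Big).
\end{equation}

\emph{Step 1: the correlation.} Let $a_k=(z_k-N_k)\cdot\theta^*$, so that $a_0=m_0$. If $k<t$ and $m_k\le3/4$, then \eqref{eq:rec} and \eqref{eq:err} give
\begin{equation}\label{eq:grow}
a_{k+1}-a_k\ge\delta\Pi_kf_k\big(1-m_k^2-\tfrac1{16}\big)\ge\delta f_k/4.
\end{equation}
If $m_k>3/4$, then $a_k\ge3/4-d^{-1/2}$, and so $a_{k+1}\ge a_k-C\delta\ge2/3$. Therefore $a_k$ increases up to time $t\wedge\tau^+$, and $a_k\ge2/3$ for $\tau^+\le k\le t$. In particular $a_k\ge b/\sqrt d\ge2|N_k\cdot\theta^*|$ for all $k\le t$, so that
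\[
m_k=(a_k+N_k\cdot\theta^*)/\Pi_k\ge a_k/4.
\]
This proves the first part of \eqref{eq:H} at time $t$, and also $m_k\ge1/6$ for $\tau^+\le k\le t$. Summing \eqref{eq:grow} gives
\begin{equation}\label{eq:budget}
\sum_{k<t\wedge\tau^+}\delta f_k\le4a_{t\wedge\tau^+}\le16\,m_{t\wedge\tau^+}.
\end{equation}

\emph{Step 2: the $\ell_p$ norm.} Let $w_k=P(z_k-N_k)$. By \eqref{eq:rec},
\[
w_{k+1}=(1-\delta f_km_k)w_k-\delta f_km_k\,PN_k+\delta\Pi_kP\cE_k.
\]
Here $0\le\delta f_km_k\le1$, $\|PN_k\|_p\le2A\sigma$ and $\|w_0\|_p\le2A\sigma$. Put $Y_k=\|w_k\|_p/\sigma-2A-1$, so that $Y_0<0$. By \eqref{eq:err},
\[
Y_{k+1}\le(1-\delta f_km_k)Y_k+\delta f_k\big(\tfrac1{16}-m_k\big)+\frac1T
\le\max(Y_k,0)+\frac{\delta f_k}{16}\one_{k<\tau^+}+\frac1T.
\]
With \eqref{eq:budget} this gives $Y_t\le2$. Since $\theta_t=m_t\theta^*+(w_t+PN_t)/\Pi_t$, we get $\|\theta_t\|_p\le(5A+3)\sigma\le8A\sigma$.

\emph{Step 3: the bound on $\chi$.} By Steps 1 and 2, at time $t$,
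\[
\|\omega\|_p^{p/(p-2)}\le(9A)^2d^{-1/2}\le Cm_t/b.
\]
In (C) we must also bound the cubic forms. We use $|\langle w,w',w''\rangle|\le C\|w\|_4\|w'\|_4|w''|$. If $t\ge\tau^+$, they are $O(d^{-1/2})$, while $m_t\ge1/6$.

Suppose instead that $t<\tau^+$. Since $|V(\theta_k)|\le2f_k$, \eqref{eq:rec} and \eqref{eq:budget} give $|z_t-(\theta_0+N_t)|\le Cm_t$. The vectors $z_t$, $\theta_0+N_t$ and $\theta^*$ all have $\ell_4$ norm $O(d^{-1/4})$. By Lemma~\ref{lem:noise} and trilinearity, the cubic forms in $(z_t,\theta^*)$ are bounded by
\[
(A+1)d^{-3/4}+Cm_td^{-1/2}\le C\big(b^{-3/2}+d^{-1/4}\big)m_t^{3/2}.
\]
Those in $(\theta_t,\theta^*)$ are no larger, because $\Pi_t\ge1$. In all cases $\chi(\theta_t)\le\lambda m_t$ once $b$, and then $d$, are large. This completes the induction.

\emph{Step 4: the escape time.} For $k<T\wedge\tau^+$ we have $a_k\le4m_k\le3$. Also, \eqref{eq:grow} gives $a_{k+1}\ge a_k+c\delta a_k^{s-1}$, with $c$ depending only on $\phi$. Doubling from a value $a$ thus takes at most $1+a^{2-s}/(c\delta)$ steps. Summing over the dyadic values between $d^{-1/2}$ and $3$ gives $T\wedge\tau^+\le C_\phi\Lambda/\delta$. We choose $K=2C_\phi$.
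\end{proof}

\subsection{Proof of Theorems~\ref{thm:sq} and~\ref{thm:cor}}
By H\"older's inequality, a $(p,8A)$-flat vector is $(4,8A)$-flat. So Lemma~\ref{lem:boot} gives the second part of \eqref{eq:concl}.

For the first part, let $e_t=\theta_t-\theta^*$, so that $|e_t|^2=2(1-m_t)$. The update \eqref{eq:sgd} is the projection of $\theta_t+\delta g_t$ onto the unit ball, which is a $1$-Lipschitz map. Hence
\begin{equation}\label{eq:contr}
\E\big[|e_{t+1}|^2\mid\theta_t\big]\le|e_t|^2+2\delta\,V(\theta_t)\cdot e_t+\delta^2\,\E\big[|g_t|^2\mid\theta_t\big].
\end{equation}
Let $\Omega_t$ be the event that $m_k\ge1/6$ and $\|\theta_k\|_p\le8A\sigma$ for all $T/2\le k\le t$. These events are adapted and decreasing, and $\P(\Omega_T)\ge1-C\varepsilon$ by Lemma~\ref{lem:boot}. For $t\ge T/2$, on $\Omega_t$ we have $\chi(\theta_t)\le Cd^{-1/3}$. Proposition~\ref{prop:land} then gives
\[
V(\theta_t)\cdot e_t=-V(\theta_t)\cdot\theta^*\le-f(m_t)(1-m_t^2)+Cd^{-1/3}\le-c|e_t|^2+Cd^{-1/3}.
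\]
Therefore
\[
\E\big[|e_{t+1}|^2\one_{\Omega_{t+1}}\big]\le(1-c\delta)\,\E\big[|e_t|^2\one_{\Omega_t}\big]+C\delta\,(d^{-1/3}+\delta d).
\]
Iterating from $\lceil T/2\rceil$ yields $\E[|e_T|^2\one_{\Omega_T}]\le C(e^{-c\Lambda}+d^{-1/3}+\Lambda^{-1})\le C/\log d$. By Markov's inequality, the event $\Omega_T\cap\{1-m_T>(\log d)^{-1/2}\}$ has probability at most $C(\log d)^{-1/2}$. This is below $\varepsilon$ for large $d$. \qed

\subsection{Strong recovery}
The next lemma is also used in Appendix~\ref{app:opt}. For $S\subset\{1,\dots,d\}$ write $x^S=\prod_{i\in S}x_i$.

\begin{lemma}[Multilinear coefficients]\label{lem:multi}
Fix $k\ge1$ and $\psi\in C^k_{\rm pol}$. For $|S|=k$ and $i\le d$,
\[
\E[\psi(v)x^S]=\big(\E\psi^{(k)}(Z)+o(1)\big)\prod_{j\in S}\theta_j^*,\qquad\E[\psi(v)x_i^2]=\E\psi(Z)+o(1).
\]
Here $o(1)\to0$ as $\|\theta^*\|_\infty\to0$, uniformly in $d$, $S$, $i$ and the laws allowed by Assumption~\ref{ass:data}.
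\end{lemma}

\begin{proof}
For $t\in[0,1]^S$ let $v(t)=\sum_{j\notin S}\theta_j^*x_j+\sum_{j\in S}t_j\theta_j^*x_j$. The function $t\mapsto\E[\psi(v(t))x^S]$ vanishes when some $t_j=0$, by independence and centering. Its value at $(1,\dots,1)$ is therefore the integral of its mixed derivative:
\[
\E[\psi(v)x^S]=\prod_{j\in S}\theta_j^*\int_{[0,1]^S}\E\big[(x^S)^2\psi^{(k)}(v(t))\big]\,dt.
\]
Take any sequence of instances, and of points $t$, with $\|\theta^*\|_\infty\to0$. Then $v(t)-v(0)\to0$ in probability, and $v(0)$ converges in law to $Z$ by Lyapunov's theorem. All moments are bounded, and $\psi^{(k)}$ is continuous with polynomial growth. So the integrand differs by $o(1)$ from
\[
\E\big[(x^S)^2\psi^{(k)}(v(0))\big]=\E\psi^{(k)}(v(0))=\E\psi^{(k)}(Z)+o(1).
\]
The sequence was arbitrary, so the convergence is uniform. The second claim follows from the same limit argument, with $S=\{i\}$, $t=1$ and $\psi$ in place of $\psi^{(k)}$.
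\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\psi=(\phi')^2$ and $H=\E[\psi(v)xx^\top]$. The Gaussian counterpart of $H$ is $H_\gamma=\E\psi(Z)\,I+\E\psi''(Z)\,\theta^*\theta^{*\top}$. Its eigenvalues are $\E\psi(Z)>0$ and $\E[Z^2\psi(Z)]>0$. By Lemma~\ref{lem:multi}, the off-diagonal part of $H-H_\gamma$ has Frobenius norm $o(1)$, and its diagonal entries are uniformly $o(1)$. Hence $H\succeq cI$ when $\|\theta^*\|_\infty$ is small enough.

Let $e=\theta-\theta^*$. Taylor's formula gives $G=-2\psi(v)\,x\cdot e+O(|e|^2)$ in every $L^q$. Also $(x-u\theta)\cdot e=x\cdot e-u|e|^2/2$. Thus
\[
V(\theta)\cdot e=-2e^\top He+O(|e|^3),\qquad\E|g|^2\le Cd|e|^2.
\]
For $\rho_0$ and $c_0$ small, \eqref{eq:contr} gives $\E[|e_{t+1}|^2\mid\theta_t]\le(1-c_0\delta)|e_t|^2$ whenever $|e_t|\le\rho_0$. So the process $|e_t|^2(1-c_0\delta)^{-t}$, stopped when it first exceeds $\rho_0^2$, is a nonnegative supermartingale. The maximal inequality gives the result.
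\end{proof}

\section{Proofs on the Landscape: Section~\ref{sec:land}}\label{app:land}

\subsection{Cumulant expansions}
Let $x'$ be a standard Gaussian vector independent of $x$. For $\tau\in[0,1]$, the symbol $\E_\tau$ means that $u$ and $v$ are computed from $\sqrt\tau x+\sqrt{1-\tau}\,x'$. Let $D_i=\theta_i\partial_u+\theta_i^*\partial_v$. The first formula below is the classical cumulant expansion \cite{Bar}.

\begin{lemma}\label{lem:cum}
Let $F\in C^n_{\rm pol}(\R^2)$. For $n\ge2$,
\begin{equation}\label{eq:cum}
\E_\tau[x_iF]=\sum_{k=1}^{n-1}\frac{\kappa_{k+1,i}}{k!}\tau^{k/2}\,\E_\tau[D_i^kF]+O(\tau^{n/2}\omega_i^n).
\end{equation}
For $n\ge3$ and $0<\tau<1$,
\begin{equation}\label{eq:interp}
\frac{d}{d\tau}\E_\tau F=\sum_{k=3}^{n-1}\frac{\tau^{k/2-1}}{2(k-1)!}\sum_i\kappa_{k,i}\,\E_\tau[D_i^kF]+O(\|\omega\|_n^n).
\end{equation}
The implied constants depend only on $n$, $M$ and the growth bounds of $F$.
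\end{lemma}

\begin{proof}
Condition on everything except $x_i$, and view $F$ as a function $\psi(x_i)$. Then $\psi^{(k)}=\tau^{k/2}D_i^kF$. The identity
\[
\E[x_i\psi(x_i)]=\sum_{k=1}^{n-1}\frac{\kappa_{k+1,i}}{k!}\E\psi^{(k)}(x_i)
\]
is exact for polynomials of degree less than $n$, by the recursion between moments and cumulants. Subtract from $\psi$ its Taylor polynomial of degree $n-1$ at $0$. The $k$-th derivative of the difference is at most $|x_i|^{n-k}\sup_{|t|\le|x_i|}|\psi^{(n)}(t)|$ in absolute value. This supremum is at most $\tau^{n/2}\omega_i^n$ times a variable with bounded moments, which proves \eqref{eq:cum}.

Gaussian integration by parts gives
\[
\frac d{d\tau}\E_\tau F=\sum_i\Big(\frac{\E_\tau[x_iD_iF]}{2\sqrt\tau}-\frac12\E_\tau[D_i^2F]\Big).
\]
Apply \eqref{eq:cum} at order $n-1$ to $\partial_uF$ and $\partial_vF$. The term $k=1$ cancels $\frac12\E_\tau[D_i^2F]$, and the other terms give \eqref{eq:interp}.
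\end{proof}

\subsection{Proof of Proposition~\ref{prop:land}}
For both losses, $B:=\E\partial_vG=2\E[\phi'(u)\phi'(v)]$. By Mehler's formula, $f(m)=2\E_0[\phi'(u)\phi'(v)]$. Define $R\in\R^d$ by
\[
\E[x_iG]=\theta_i\,\E\partial_uG+\theta_i^*B+R_i.
\]
Projecting orthogonally to $\theta$ gives
\begin{equation}\label{eq:V}
V=B(\theta^*-m\theta)+R-(R\cdot\theta)\theta.
\end{equation}
Consequently,
\[
|\cE|\le|B-f(m)|+|R|,\qquad\|\cE\|_p\le\big(|B-f(m)|+|R|\big)\|\omega\|_p+\|R\|_p.
\]
Since $\chi m^{s-2}\le\chi^{1/2}m^{s-3/2}$, it suffices to prove two things: that $|B-f(m)|+|R|\le C\chi m^{s-2}$, and that $\|R\|_p$ obeys the bound claimed for $\|\cE\|_p$. We will use $|\omega|\le2$.

\emph{Setting {\rm(S)}.} The cumulants of orders $3,\dots,s$ vanish. Formula \eqref{eq:cum} with $F=G$, $n=s$ and $\tau=1$ gives $|R_i|\le C\omega_i^s$. Hence $\|R\|_p\le C\|\omega\|_p^s$ and $|R|\le C\|\omega\|_{2s}^s=C\chi^{s-1}$. Formula \eqref{eq:interp} with $F=\phi'(u)\phi'(v)$ and $n=s+1$ gives
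\[
|B-f(m)|\le C\|\omega\|_{s+1}^{s+1}\le C|\omega|\,\|\omega\|_{2s}^s\le C\chi^{s-1}.
\]
Finally, $\chi^{s-1}\le\chi m^{s-2}$.

\emph{Setting {\rm(C)}.} For $k\ge3$ and $0\le a\le k$,
\begin{equation}\label{eq:joint}
\Big|\sum_i\kappa_{k,i}\,\theta_i^a(\theta_i^*)^{k-a}\Big|\le C\chi^{k/2}.
\end{equation}
For $k=3$ this follows from the definition of $\chi$. For $k\ge4$ it follows from $\|\omega\|_k^k\le\|\omega\|_4^k\le\chi^{k/2}$.

Let $I_{j,l}(\tau)=\E_\tau[\phi^{(j)}(u)\phi^{(l)}(v)]$ and $q=2s-j-l$. We claim that for $q\ge0$, uniformly in $\tau$,
\begin{equation}\label{eq:I}
|I_{j,l}(\tau)|\le Cm^{q/2},\qquad\text{and, if }q\ge1,\qquad|I_{j,l}(\tau)-I_{j,l}(0)|\le C\chi\,m^{q/2-1}.
\end{equation}
Since $\alpha_0=0$, the function $\phi^{(j)}$ is orthogonal in $L^2_\gamma$ to all polynomials of degree less than $s-j$. Mehler's formula then gives $|I_{j,l}(0)|\le Cm^{s-\min(j,l)}\le Cm^{q/2}$. As $\chi\le m$, the second bound in \eqref{eq:I} therefore implies the first.

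We argue by induction on $q$, the case $q=0$ being trivial. For $q\ge1$, apply \eqref{eq:interp} with $n=\max(3,q+1)$. This uses at most $j+l+n\le2s+2$ derivatives of $\phi$. The term of order $k\in\{3,\dots,q\}$ is a bounded combination of the sums \eqref{eq:joint}, each multiplied by $I_{j+a,\,l+k-a}(\tau)$. By induction it is at most
\[
C\chi^{k/2}m^{(q-k)/2}\le C\chi\,m^{q/2-1}.
\]
If $q\le2$, the remainder is of order $\|\omega\|_3^3\le|\omega|\|\omega\|_4^2\le2\chi\le2\chi m^{q/2-1}$. If $q\ge3$, it is of order at most $\chi^{(q+1)/2}\le\chi m^{q/2-1}$. Integrating in $\tau$ proves \eqref{eq:I}.

Taking $j=l=1$ gives $|B-f(m)|\le C\chi m^{s-2}$. Next apply \eqref{eq:cum} to $G=2\phi'(u)\phi(v)$, with $n=2s-1$ and $\tau=1$. By \eqref{eq:I} and $\omega_i\le\chi^{1/2}\le m^{1/2}$,
\[
|R_i|\le C\sum_{k=2}^{2s-1}\omega_i^km^{(2s-1-k)/2}\le C\omega_i^2m^{s-3/2}.
\]
Thus $|R|\le C\chi m^{s-3/2}\le C\chi m^{s-2}$ and $\|R\|_4\le C\|\omega\|_4\,\chi^{1/2}m^{s-3/2}$. \qed

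\subsection{Proof of Theorem~\ref{thm:fail}}

\emph{The marginal.} For a small $\kappa>0$, we choose $\eta$ with second cumulant $1$, with $s$-th cumulant $-\kappa$, and with all other cumulants of order at most $2s+2$ equal to $0$. To see that such a law exists, note that the prescribed moments differ from the Gaussian ones by $O(\kappa)$. The map $Q\mapsto(\int_{-1}^1t^jQ(t)\,d\gamma(t))_{0\le j\le2s+2}$ is a linear bijection from polynomials of degree at most $2s+2$ onto $\R^{2s+3}$. So $\eta=(1+Q\one_{[-1,1]})\gamma$ has these moments for some $Q$ with coefficients $O(\kappa)$. For small $\kappa$ it is a subgaussian probability measure.

\emph{The drift.} The function $G=2\phi'(u)\phi(v)-(\phi^2)'(u)$ is a polynomial of degree $2s+1$. Its cumulant expansion is therefore exact, and involves cumulants of order at most $2s+2$. Since $\theta_i^*=0$ for $i\le r$, we get
\[
R_i=J\,\theta_i^{s-1}\one_{i\le r},\qquad J=J(\theta)=\frac{\kappa}{(s-1)!}\Big(\E(\phi^2)^{(s)}(u)-2\E[\phi^{(s)}(u)\phi(v)]\Big).
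\]
The variable $v$ is standard Gaussian, and $u=mv+u'$ with $u'$ independent of $v$. As $\phi^{(s)}$ is affine, $\E[\phi^{(s)}(u)\phi(v)]=0$. As $\phi'$ is orthogonal to polynomials of degree less than $s-1$, expanding $\phi'(mv+u')$ in powers of $mv$ gives $|B|\le C|m|^{s-1}$.

The cumulants of $u$ of order at most $2s+2$ are within $\kappa$ of the Gaussian ones. Hence, uniformly in $\theta$,
\[
\E(\phi^2)^{(s)}(u)=\sqrt{s!}\;\E[\phi(Z)^2h_s(Z)]+O(\kappa).
\]
A product of three Hermite polynomials has nonnegative Gaussian mean. The mean is positive when the degrees have even sum and satisfy the triangle inequalities. This applies to $h_s^3$ if $s$ is even, and to $h_s^2h_{s+1}$ if $s$ is odd. So $\E[\phi^2h_s]>0$, and we can fix $\kappa$ so that $J\ge J_0>0$ for all $\theta$ and $d$. By \eqref{eq:V},
\[
V=B\theta^*+R-\mu\theta,\qquad\mu=Bm+J\sum_{i\le r}\theta_i^s.
\]

\emph{A Lyapunov function.} Let $\varrho=\max_{i\le r}\theta_i$ if $s$ is odd, and $\varrho=\max_{i\le r}|\theta_i|$ if $s$ is even. When $\varrho>0$,
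\begin{equation}\label{eq:ps}
\sum_{i\le r}\theta_i^s\le\varrho^{s-2}\min(1,r\varrho^2).
\end{equation}
We may assume that $D$ is a positive integer. Put $q=2D+6$, fix a small $\iota\in(0,1)$, and define
\[
\Psi(m,\varrho)=\Big(\frac{m^2+1/d}{\iota^2\varrho^2}\Big)^q,\qquad W(\theta)=\min(1,\Psi),
\]
with $W=1$ when $\varrho\le0$. Let $\theta'$ be the iterate that follows $\theta$. We claim that for all sufficiently small $\iota$, all large $d$, and all $\theta$,
\begin{equation}\label{eq:super}
\E W(\theta')\le W(\theta)+d^{-D-1}.
\end{equation}
Granting this, $W(\theta_t)+(d^D-t)d^{-D-1}$ is a nonnegative supermartingale for $t\le d^D$. So $W$ reaches $1$ by time $d^D$ with probability at most $\E W(\theta_0)+1/d$. This tends to $0$, because $dm_0^2$ is tight while $\sqrt d\,\varrho(\theta_0)\to\infty$ in probability as $r\to\infty$. Since $W<1$ implies $|m|<\iota$, and $\iota$ is arbitrarily small, the theorem follows.

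\emph{Proof of \eqref{eq:super}.} We may assume that $W=W(\theta)<1$. With $\nu=(m^2+1/d)^{1/2}$, this means that $d^{-1/2}\le\nu<\iota\varrho$. Let $w$ be the coordinate vector attaining $\varrho$, with the appropriate sign if $s$ is even. Then $w\cdot\theta=\varrho$ and $\varrho(\theta')\ge w\cdot\theta'$.

For a unit vector $a$ let $\Delta_a=(\theta'-\theta)\cdot a$. From \eqref{eq:sgd},
\[
|\Delta_a-\delta\,g\cdot a|\le\delta^2|g|^2\big(|\theta\cdot a|+\delta|g\cdot a|\big).
\]
By \eqref{eq:mom} and $\delta d\le d^{-1/2}$, we obtain for every $j$
\begin{equation}\label{eq:incr}
\|\Delta_a\|_{L^j}\le C_j\delta,\qquad\E\Delta_a=\delta\,V\cdot a+O\big(\delta^2d\,(|\theta\cdot a|+\delta)\big).
\end{equation}
In particular, the event $\mathcal G=\{|\Delta_{\theta^*}|\le1/d,\ |\Delta_w|\le1/d\}$ fails with probability $O(d^{-D-3})$. On $\mathcal G$ we have $W(\theta')\le\Psi(m+\Delta_{\theta^*},\varrho+\Delta_w)$. On the box of radius $1/d$ around $(m,\varrho)$, for large $d$,
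\[
\Psi\le2W,\qquad|\nabla\Psi|\le C_q\sqrt d\,W,\qquad\|\nabla^2\Psi\|\le C_qd\,W,
\]
where $C_q$ does not depend on $\iota$.

Suppose first that $m^2\le1/d$ and $r\varrho^2\ge1/2$. Then $W\le(4r/(\iota^2d))^q\le(4/\iota^2)^qd^{-D-3}$. So $\E W(\theta')\le2W+\P(\mathcal G^c)\le d^{-D-1}$ for large $d$.

Otherwise $d\nu^2>2$ or $r\varrho^2<1/2$. In both cases, \eqref{eq:ps} gives $\sum_{i\le r}\theta_i^s\le\frac12d\nu^2\varrho^{s-2}$. Since $V\cdot\theta^*=B-\mu m$ and $V\cdot w=J\varrho^{s-1}-\mu\varrho$,
\[
\Gamma:=\frac{m\,V\cdot\theta^*}{\nu^2}-\frac{V\cdot w}{\varrho}=\frac{Bm+\mu/d}{\nu^2}-J\varrho^{s-2}\le C|m|^{s-2}-\frac{J_0}2\varrho^{s-2}.
\]
Now expand $\Psi$ to second order on $\mathcal G$. Removing the indicator of $\mathcal G$ from the linear terms costs $O(\sqrt d\,\P(\mathcal G^c))$. With \eqref{eq:incr}, we find
\[
\E W(\theta')\le W+2q\delta W\Gamma+C_q\delta^2d\,W+O(d^{-D-2}).
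\]
Finally, $|m|\le\iota\varrho$ and $\delta d\le d^{-(s-2)/2}\le(\iota\varrho)^{s-2}$. So the two middle terms sum to at most $\delta W\varrho^{s-2}(C_q\iota^{s-2}-qJ_0)$. This is negative for small $\iota$, since $s\ge3$. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Let $\psi=\cT\circ\phi$. It is bounded and belongs to $C^k_{\rm pol}$, and $\beta:=\E\psi^{(k)}(Z)=\sqrt{k!}\,\E[\psi(Z)h_k(Z)]$ is nonzero. Since $d\ge c_1^{-2}$, we may assume that $d$ is large. Here $\|\cdot\|$ is the operator norm, and constants may depend on $\cT$.

\subsection{The mean}
Let $Q=\E[\psi(v)X]$. The entries of $(\theta^*)^{\otimes k}$ with a repeated index have total squared mass at most $\binom k2\|\theta^*\|_\infty^2$. Lemma~\ref{lem:multi} handles the other entries. Hence, as $c_1\to0$,
\begin{equation}\label{eq:mean}
\big\|Q-\beta\,\theta^*\big((\theta^*)^{\otimes(k-1)}\big)^\top\big\|_F=o(1),\qquad\text{and so}\qquad\|QQ^\top-\beta^2\theta^*\theta^{*\top}\|=o(1).
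\end{equation}

\subsection{The fluctuations}
We use two published inequalities.

The first is hypercontractivity \cite[Section 3]{MOO}. If $F$ is a multilinear polynomial of degree $k$ in independent centered variables $x_i$ of unit variance, and $q\ge2$, then $\|F\|_{L^q}\le(2\sqrt{q-1}\max_i\|x_i\|_{L^q})^k\|F\|_{L^2}$. The monomials $x^S$ are orthonormal, so $\E\langle X,U\rangle^2\le k!\|U\|_F^2$ for every matrix $U$ of the same shape as $X$. Thus
\begin{equation}\label{eq:hyper}
\|\langle X,U\rangle\|_{L^q}\le(Cq)^k\|U\|_F\qquad(q\ge2).
\end{equation}

The second is \cite[Theorem I]{Tro}. For independent centered $d_1\times d_2$ matrices $S_j$ with sum $S$,
\[
\E\|S\|^2\le C\log(d_1+d_2)\max\big(\|\E SS^\top\|,\|\E S^\top S\|\big)+C\log^2(d_1+d_2)\,\E\max_j\|S_j\|^2.
\]

Let $E_1=\widehat Q_1-Q$ and $E_2=\widehat Q_2-Q$.

\begin{lemma}\label{lem:fluct}
Let $n\ge d(\log d)^{2k+1}$, and let $U$ be a deterministic matrix with $d^{k-1}$ rows and at most $d^k$ columns. Then, for $a=1,2$,
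\[
\E\|E_aU\|^2\le\frac{C\log d}n\big(\|U\|_F^2+d\|U\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $Y=\psi(v)XU$. For all vectors $w,w'$, \eqref{eq:hyper} gives $\|w^\top Yw'\|_{L^q}\le C(Cq)^k|w|\,|Uw'|$. Take $q=2$ and sum the squares over a basis of vectors $w'$, or of vectors $w$. This gives
\[
\|\E YY^\top\|\le C\|U\|_F^2,\qquad\|\E Y^\top Y\|\le Cd\|U\|^2.
\]
Centering $Y$ only decreases these two matrices in the semidefinite order.

By Minkowski's inequality, $(\E\|Y\|_F^q)^{2/q}\le C(Cq)^{2k}d\|U\|_F^2$. Taking $q=2+\log n$, we get for $n$ independent copies
\[
\E\max_{j\le n}\|Y_j-\E Y\|^2\le C(\log n)^{2k}d\|U\|_F^2.
\]
Apply Tropp's inequality to $S_j=(Y_j-\E Y)/n$, and use $d\log d\,(\log n)^{2k}\le Cn$.
\end{proof}

With $U=Q^\top$, the lemma gives $\E\|E_aQ^\top\|^2\le Cd\log d/n$. With $U=I$, it gives $\E\|E_2\|^2\le C(d^{k-1}+d)\log d/n$. Now condition on the second batch and take $U=E_2^\top$, which has rank at most $d$. Then $\|U\|_F^2\le d\|E_2\|^2$, so
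\[
\E\|E_1E_2^\top\|^2\le\frac{Cd\log d}{n}\,\E\|E_2\|^2\le\frac{C(d^k+d^2)\log^2d}{n^2}.
\]
Take $n=\lceil C_2(d^{k/2}\log d+d(\log d)^{2k+1})\rceil$ with $C_2\ge1$. The bounds above give
\begin{equation}\label{eq:fluct}
\E\|\widehat Q_1\widehat Q_2^\top-QQ^\top\|^2\le C/C_2.
\end{equation}

\subsection{Conclusion}
Fix a small $\rho\le\rho_0\sqrt{\varepsilon/3}$. Choose $c_1\le c_0$ small and $C_2$ large. By \eqref{eq:mean}, \eqref{eq:fluct}, Markov's inequality and Wedin's perturbation theorem, with probability at least $1-\varepsilon/3$ one of $\pm\widehat\theta$ is within $\rho$ of $\theta^*$.

If $\phi$ is even, then $\theta^*$ and $-\theta^*$ generate the same labels, and either sign will do. Otherwise, by the central limit theorem, the population square loss satisfies
\[
L(-\theta^*)=\E(\phi(Z)-\phi(-Z))^2+o(1)\ge c,\qquad L(\theta^*)=0.
\]
By \eqref{eq:mom}, $L$ is Lipschitz on the sphere. So for small $\rho$, the losses of $\pm\widehat\theta$ differ by at least $c/2$, in favor of the correct sign. By Chebyshev's inequality, the second step of the algorithm errs with probability at most $C/d\le\varepsilon/3$.

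Finally, by Theorem~\ref{thm:local}, the third step reaches distance $\zeta$ in $O(1+d\log(1/\zeta))$ iterations, except with probability $\rho^2/\rho_0^2\le\varepsilon/3$. \qed

\end{document}
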